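# Distributed Newton-Type Methods with Low-Rank Compression: Sharp Tracking Bounds and the Value of Lazy Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed Newton-type methods keep an estimate of each local Hessian on the server and correct it with short messages. Their theory rests on a contraction inequality in the Frobenius norm, which does not tell whether the messages were well spent. We compare the estimate, in the spectral norm, with the best one that could have been maintained on the same $d\times d$ Hessians with knowledge of the future. Suppose that updates of rank $r$ can follow the Hessians within error $\delta$. We prove that the worst-case error of the Rank-$R$ mechanism of FedNL and Newton-3PC is

$$(2+o(1))\,\frac{\delta\,\ln (d/R)}{\ln\min\{R/r,\ \ln (d/R)\}}$$

as $d/R\to\infty$, provided that $R/r$ exceeds a fixed constant larger than one. The case $r=0$ reveals a purely noncommutative effect: the Rank-1 mechanism amplifies bounded perturbations by a worst-case factor of $(2+o(1))\ln d/\ln\ln d$. For constant $R/r$, every online mechanism that sends rank $R$ per round loses a logarithmic factor, and *lazy aggregation removes this loss*. Thresholding eigenvalues achieves error $O(\delta)$ with a total rank arbitrarily close to the offline optimum, in every dimension. We deduce local and global guarantees for Newton-type methods with inexact Hessians.

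## 1 Introduction

We study the minimization of an average of losses held by $n$ devices,

$$\min_{x\in\mathbb R^d}\Big\{f(x):=\frac1n\sum_{i=1}^n f_i(x)\Big\}. \tag{1}$$

A Newton step for (1) needs the local Hessians, which are too large to transmit in every round. In FedNL (Safaryan et al., 2022), device $i$ and the server therefore share an estimate $H_i^k$ of $\nabla^2f_i(x^k)$, and only corrections to it are sent. Islamov et al. (2022) generalized this scheme to Newton-3PC, where the correction is produced by any *three point compressor* (3PC) of Richtárik et al. (2022). The class contains error feedback (EF21), compressed lazy aggregation (CLAG) and compressed Bernoulli aggregation (CBAG).

Several of these mechanisms are attractive because they adapt to the Hessians they meet. Their guarantees, however, see a mechanism only through two worst-case constants. This paper measures the adaptivity directly.

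### 1.1 Related work: from contraction to competitive tracking

*Hessian compression.* The analyses of FedNL and Newton-3PC use Frobenius contraction, as does the recent global $O(k^{-2})$ theory of Bergou et al. (2026). Low-rank error feedback has also been studied for gradients (C. Chen et al., 2025). Gruntkowska et al. (2025) allow other norms, again under a contraction hypothesis. Rank truncation has no uniform contraction factor in the spectral norm, as the identity matrix shows. A separate line of work refreshes the whole Hessian periodically (Doikov et al., 2023; Liu et al., 2023; L. Chen et al., 2025).

*Tracking games.* Logarithmic losses are classical in cup games (Dietz and Sleator, 1987). Two results on vectors are closest to our Section 4. In the "chasing zero" game of Lee and Sidford (2014), a player with noisy observations and slightly larger moves than the adversary keeps the error logarithmic in the dimension. Jasińska et al. (2026) show that the greedy player on $d$ cups with additive observation error $c$ has backlog $(c+1)\ln d\pm O(c+1)$. We borrow the exponential potential and the shrinking-population adversary from this literature. In our problem the moves have bounded rank but unbounded size, and they do not commute.

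*Lazy updates.* Yi and Zhang (2012) introduced the competitive analysis of online tracking, counting messages. Hard thresholding of entries was advocated by Sahu et al. (2021). Updating only the large eigendirections of an error appears in distributed covariance tracking (Ghashami et al., 2014). It also appears in interior point methods (Jiang et al., 2020), following the partial updates of Karmarkar (1984). Those analyses charge updates to the movement of the target. We charge them to the updates of an offline competitor, so the target itself may move arbitrarily far.

## 2 Motivation and Contributions

The error of a Newton step is controlled by the *spectral* error of the Hessian estimate, and the cost of a low-rank message is proportional to its *rank*. This leads to the following question.

> *If a sequence of Hessians can be followed accurately with messages of low rank, does an online mechanism follow it almost as accurately, at almost the same cost?*

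Contraction says little here. If all Hessians lie within $\delta$ of one fixed matrix, it bounds the error of Rank-$R$ by $O(d^{3/2}\delta/R)$. If that matrix may make rank-one jumps of arbitrary size, it gives no bound at all. We are not aware of an earlier answer in either case.

### 2.1 The exact loss of greedy compression

We determine the worst-case loss of Rank-$R$ asymptotically, including the leading constant (Theorems 4.1 and 4.2). The mechanism needs to know neither $r$ nor $\delta$.

### 2.2 Stability of Hessian learning

Bounded Hessians need not give a dimension-free bound on the estimate. The amplification is $(2+o(1))\ln d/\ln\ln d$ for Rank-1 (Corollary 4.3) and at least $d/2$ for Top-$d$ (Lemma 4.4). These two compressors have the same contraction parameter.

### 2.3 A provable benefit of lazy aggregation

No online mechanism with a fixed rank per round avoids the logarithm (Theorem 5.1). A lazy mechanism with the same average rank does avoid it (Theorem 5.2). Variants handle error $(1+\varepsilon)\delta$ and relative error (Theorem 5.3).

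### 2.4 Convergence with inexact Hessians

Section 6 turns the tracking bounds into convergence guarantees. The paper is theoretical and reports no experiments. All proofs are in the Appendix.

## 3 Tracking Matrices with Low-Rank Messages

All targets, estimates and updates are real symmetric $d\times d$ matrices. We write $\|\cdot\|$, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_1$ for the spectral, Frobenius and trace norms. Until Section 6 we consider one device and drop its index.

The device starts from an estimate $H^0$ and observes arbitrary *targets* $X^1,X^2,\dots$. An *online mechanism* chooses $H^k$ after seeing $X^1,\dots,X^k$. Its *error* in round $k$ is $\|X^k-H^k\|$. An update $H^k-H^{k-1}$ of rank $m$ can be sent with $m(d+1)$ floats.

**Definition 3.1 (Reference sequence).** Let $\delta>0$. A *$\delta$-reference* is a sequence $G^0=H^0,G^1,G^2,\dots$ with $\|G^k-X^k\|\le\delta$ for all $k\ge1$. It is an *$(r,\delta)$-reference* if also $\operatorname{rank}(G^k-G^{k-1})\le r$ for all $k\geq 1$. We denote by $\mathrm{OPT}_\delta(T)$ the minimum of $\sum_{k=1}^T\operatorname{rank}(G^k-G^{k-1})$ over all $\delta$-references.

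A reference is chosen in hindsight and may exploit any structure of the Hessians.

**Example 3.2 (Rank-$R$ mechanism; Safaryan et al., 2022).** Let $1\le R<d$. The map $\mathcal C_R$ keeps $R$ terms of largest modulus in an eigendecomposition, with ties broken arbitrarily. The update is

$$H^{k+1}=H^k+\mathcal C_R(X^{k+1}-H^k). \tag{2}$$

This is EF21 with the Rank-$R$ compressor.

**Example 3.3 (Rank-$R$ with skipping).** In each round, either (2) is applied or $H^{k+1}=H^k$, according to an arbitrary rule. This covers CLAG, where a trigger decides, and CBAG, where a coin decides.

**Example 3.4 (Spectral Lazy AGgregation, SLAG).** Fix $\tau>0$. Given an eigendecomposition $X^{k+1}-H^k=\sum_j\lambda_jv_jv_j^\top$, set

$$H^{k+1}=H^k+\sum_{j:\,|\lambda_j|>\tau}\lambda_jv_jv_j^\top. \tag{3}$$

The error never exceeds $\tau$, and a round may send nothing. SLAG leaves errors below $\tau$ uncorrected, so it is not itself a 3PC.

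## 4 The Rank-$R$ Mechanism Against the Best Sequence in Hindsight

### 4.1 A logarithmic upper bound

**Theorem 4.1.** Suppose that the targets have an $(r,\delta)$-reference. Let $\beta>0$ and $\tau>\delta$ satisfy

$$\gamma:=\exp(-2\beta\delta)-\frac rR-\frac{2\beta\delta^2}{\tau-\delta}>0 .$$

Then mechanism (2) satisfies, for all $k\ge1$,

$$\|G^k-H^k\|\le\|X^k-H^k\|+\delta\le\tau+\frac1\beta\ln\frac{2d}{R\gamma^2}. \tag{4}$$

The condition $G^0=H^0$ may be relaxed to $\|G^0-H^0\|\le\delta$.

Here $\beta$ and $\tau$ appear only in the analysis. For example, if $r\le R/2$, then $\beta=1/(8\delta)$ and $\tau=3\delta$ bound the error by $(8\ln(d/R)+38)\delta$. The bound involves neither the number of rounds nor the size of the jumps.

### 4.2 The exact asymptotic loss

Let $\Gamma(d,R,r)$ be the supremum of $\|X^k-H^k\|/\delta$ over all $k\geq 1$ and all runs of (2) on targets that have an $(r,\delta)$-reference. Put $\ell:=\ln(d/R)$, and read $R/0$ as $\infty$.

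**Theorem 4.2.** Fix $q_0>1$. As $d/R\to\infty$, uniformly over integers $R\geq 1$ and $0\le r\le R/q_0$,

$$\Gamma(d,R,r)=(2+o(1))\,\frac{\ell}{\ln\min\{R/r,\ \ell\}}. \tag{5}$$

Some extra bandwidth is necessary: $\Gamma(d,R,R)=\infty$ whenever $d\ge2R$.

Raising $R/r$ thus improves the leading term until $R/r$ reaches $\ell$, and not beyond. The loss that remains is present even when the reference never moves.

### 4.3 Bounded Hessians, unbounded estimates

Let $\Lambda=\Lambda(d,R)$ be the infimum of the right-hand side of (4) over admissible $\beta,\tau$ when $r=0$ and $\delta=1$.

**Corollary 4.3.** As $d/R\to\infty$, we have $\Lambda=(2+o(1))\,\ell/\ln\ell$. If $H^0$ and all targets lie within $\delta$ of a fixed matrix $G$, then Rank-$R$ with any skipping rule satisfies $\|H^k-G\|\le\Lambda\delta$ for all $k$. Conversely, there are such targets for which (2), started at $H^0=G$, gives $H^k-G$ two eigenvalues $\pm(2-o(1))\,\delta\ell/\ln\ell$.

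In particular, Rank-1 can produce an *indefinite* estimate from targets that all lie within $(\frac12+o(1))\ln\ln d/\ln d$ of the identity.

This cannot happen for diagonal targets corrected coordinate by coordinate, because each entry of the estimate is then copied from a target or from $H^0$. For general matrices, correcting a positive eigenvalue $a$ of $H^k-G$ along a slightly wrong direction pushes a negative eigenvalue outward by about $\delta^2/a$. Moving one eigenvalue by nearly $2\delta$ therefore uses up on the order of $a/\delta$ others. Hence $J$ such stages fit in dimension $J^{(1+o(1))J}$.

Islamov et al. (2022, Lemma 5.3) control sparsified estimates through a similar entrywise property. It gives little protection in the spectral norm.

**Lemma 4.4 (Top-$d$).** Replace $\mathcal C_R$ in (2) by the map that keeps the $d$ entries of largest modulus, and let $H^0=0$. There are targets with $\|X^k\|\le1$ for which $\|H^d\|=d/2$.

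Rank-1 and Top-$d$ both send $O(d)$ floats and both have contraction parameter $1/d$. The 3PC constants therefore cannot detect this difference.

## 5 Extension to Lazy Aggregation

We first show that, for constant $R/r$, the logarithm in (5) comes from the fixed bandwidth and not from greediness.

**Theorem 5.1.** Let $1\le r\le R$ and $d\ge6R$. For every deterministic online mechanism whose updates have rank at most $R$, there are targets with an $(r,\delta)$-reference on which its error reaches

$$\Big(\frac{2\ln(d/(6R))}{\ln(1+R/r)}-1\Big)\delta .$$

The same holds with probability one for randomized mechanisms, if targets may depend on earlier estimates.

For $2\le R/r\le\ell$, mechanism (2) is therefore optimal among fixed-rank mechanisms up to a factor $\log_23+o(1)$. Within this range the factor tends to one as $R/r\to\infty$.

Now let the rank vary from round to round, and write $m_k:=\operatorname{rank}(H^k-H^{k-1})$.

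**Theorem 5.2.** Let $\tau>2\delta$. For all targets, all $d$ and all $T$, SLAG has error at most $\tau$ and

$$\sum_{k=1}^Tm_k\le\frac{(\tau+\delta)^2}{\tau(\tau-2\delta)}\,\mathrm{OPT}_\delta(T). \tag{6}$$

More generally, take a $\delta$-reference whose $k$-th update is the sum of a matrix of rank at most $r_k$ and a matrix of trace norm at most $\nu_k$. Then

$$\sum_{k=1}^Tm_k\le\frac{1}{\tau(\tau-2\delta)}\sum_{k=1}^T\big[(\tau+\delta)^2r_k+2(\tau+\delta)\nu_k\big]. \tag{7}$$

For $\tau<2\delta$, the ratio of the total rank of SLAG to $\mathrm{OPT}_\delta(T)$ is unbounded, even for $d=1$.

The factor in (6) tends to one as $\tau/\delta\to\infty$, and it is below two for $\tau=7\delta$. Consider targets with an $(r,\delta)$-reference. Rank $2r$ *on average* suffices for error $7\delta$, whereas a cap of $2r$ *in each round* forces worst-case error $\Omega(\delta\ln(d/r))$.

Two variants are useful. The first brings the error arbitrarily close to $\delta$. The second measures error in the affine-invariant distance $\operatorname{dist}(U,V):=\|\ln(U^{-1/2}VU^{-1/2})\|$ between positive definite matrices.

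**Theorem 5.3.**

(i) Let $0<\varepsilon\le1$. In each round, apply (3) with $\tau=3\delta$. Then adjust the estimate so that each remaining eigenvalue $\lambda$ of $X^{k+1}-H^{k+1}$ with $|\lambda|>(1+\varepsilon)\delta$ becomes $\delta\operatorname{sign}\lambda$. The error is at most $(1+\varepsilon)\delta$, and $\sum_{k\le T}m_k\le16\,\varepsilon^{-2}\,\mathrm{OPT}_\delta(T)$.

(ii) Let $H^0$ and the targets be positive definite, and let $\tau>8\delta$. Obtain $H^{k+1}$ by resetting to $1$ each eigenvalue $\lambda$ of $(X^{k+1})^{-1/2}H^k(X^{k+1})^{-1/2}$ with $|\ln\lambda|>\tau$. Then $\operatorname{dist}(X^k,H^k)\le\tau$ for $k\ge1$. Every positive definite sequence with $G^0=H^0$ and $\operatorname{dist}(X^k,G^k)\le\delta$ satisfies

$$\sum_{k=1}^Tm_k\le\frac{\tau}{\tau-8\delta}\sum_{k=1}^T\operatorname{rank}(G^k-G^{k-1}).$$

The ratio in (ii) depends on neither the dimension nor the condition number. For Hessians of the form $\lambda I+\sum_jw_j(x)a_ja_j^\top$ with positive weights, one admissible competitor refreshes each weight when it has changed by a factor $\exp(\delta)$. The mechanism matches the number of such refreshes up to this ratio, without knowing the decomposition. We do not know whether the exponent of $\varepsilon$ in (i) is optimal.

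## 6 Consequences for Newton-Type Methods

**Assumption 6.1.** Each $\nabla^2f_i$ is $L_*$-Lipschitz in the spectral norm. In round $k$, device $i$ has the exact gradient $\nabla f_i(x^k)$ and a symmetric target $X_i^k$ with $\|X_i^k-\nabla^2f_i(x^k)\|\le\sigma$. We initialize $H_i^0=X_i^0$ and put $H^k=\frac1n\sum_iH_i^k$.

The Hessian errors may be adversarial.

### 6.1 Local convergence

Let $[H]_\mu$ denote $H$ with all eigenvalues below $\mu$ raised to $\mu$. Option 1 of Newton-3PC is the step $x^{k+1}=x^k-[H^k]_\mu^{-1}\nabla f(x^k)$.

**Theorem 6.2.** Let Assumption 6.1 hold, and let $f$ be $\mu$-strongly convex with minimizer $x^*$. Run Option 1 with EF21, CLAG or CBAG built on Rank-$R$. If

$$\sigma+L_*\|x^0-x^*\|\le\frac{\mu}{4\Lambda+1},$$

then $\|x^k-x^*\|\le2^{-k}\|x^0-x^*\|$ for all $k$ and every outcome of the coins.

The existing methods can thus keep learning under Hessian noise of order $\mu\ln\ell/\ell$. The locality condition of Islamov et al. (2022, Theorem 4.2) asks for Frobenius error $O(\mu)$, which noise of order $\mu/\sqrt d$ can already violate.

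### 6.2 Global convergence

Let $L_1$ be a Lipschitz constant of all $\nabla^2f_i$ in the trace norm. For $M\ge L_*$ and $\epsilon>0$, put $\rho=\sqrt{\epsilon/(6M)}$. The devices run SLAG with $\tau=\frac34M\rho$. The server sets $x^{k+1}=x^k+h^k$, where

$$h^k\in\operatorname*{argmin}_{\|h\|\le\rho}\ \langle\nabla f(x^k),h\rangle+\tfrac12\langle H^kh,h\rangle .$$

**Theorem 6.3.** Let Assumption 6.1 hold with $\sigma\le M\rho/8$, and let $\Delta:=f(x^0)-\inf f<\infty$. Convexity is not required. The method reaches $\|\nabla f(x^T)\|\le\epsilon$ for some $T\le1+10\sqrt M\Delta\epsilon^{-3/2}$. After initialization, each device sends total rank at most $11\,TL_1/M$.

With $M=L_1$, the method uses $O(d)$ floats per device per round on average and $O(1+\sqrt{L_1}\Delta\epsilon^{-3/2})$ rounds. If each $f_i$ is an average of terms $\varphi_j(a_j^\top x)$ with $\|a_j\|\le1$ and $|\varphi_j'''|\le L$, then one can take $L_1= L$ in every dimension.

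At the same average bandwidth, periodic Hessians give the factor $\sqrt{dL_*}$ in place of $\sqrt{L_1}$ (Doikov et al., 2023; Liu et al., 2023). L. Chen et al. (2025) lower it to $d^{1/3}\sqrt{L_*}$. Our factor is smaller when $L_1\ll d^{2/3}L_*$, although we evaluate a Hessian in every round.

## References

- E. H. Bergou, I. Kissami, A. Takeda, P. Richtárik. Regularized Newton method with compressed Hessians and a global $O(k^{-2})$ convergence rate. arXiv:2612.38597, 2026.
- R. Bhatia. *Matrix Analysis*. Springer, 1997.
- C. Chen, Y. He, P. Li, W. Jia, K. Yuan. Greedy low-rank gradient compression for distributed learning with convergence guarantees. arXiv:2507.08784, 2025.
- L. Chen, C. Liu, L. Luo, J. Zhang. Faster Newton methods for convex and nonconvex optimization in gradient complexity. Preprint, 2025.
- A. Conn, N. Gould, Ph. Toint. *Trust-Region Methods*. SIAM, 2000.
- P. Dietz, D. Sleator. Two algorithms for maintaining order in a list. STOC, 1987.
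- N. Doikov, E. M. Chayti, M. Jaggi. Second-order optimization with lazy Hessians. ICML, 2023.
- M. Ghashami, J. Phillips, F. Li. Continuous matrix approximation on distributed data. PVLDB, 2014.
- K. Gruntkowska, A. Gaponov, Z. Tovmasyan, P. Richtárik. Error feedback for Muon and friends. arXiv:2510.00643, 2025.
- R. Islamov, X. Qian, S. Hanzely, M. Safaryan, P. Richtárik. Distributed Newton-type methods with communication compression and Bernoulli aggregation. arXiv:2206.03588, 2022.
- K. Jasińska, J. Kuszmaul, G. Lee. The semi-oblivious cup game: an imperfect information setting. arXiv:2602.18610, 2026.
- H. Jiang, T. Kathuria, Y. T. Lee, S. Padmanabhan, Z. Song. A faster interior point method for semidefinite programming. FOCS, 2020.
- N. Karmarkar. A new polynomial-time algorithm for linear programming. *Combinatorica*, 1984.
- Y. T. Lee, A. Sidford. Path finding methods for linear programming. FOCS, 2014.
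- C. Liu, L. Chen, L. Luo, J. C. S. Lui. Communication efficient distributed Newton method with fast convergence rates. KDD, 2023.
- P. Richtárik et al. 3PC: three point compressors for communication-efficient distributed training and a better theory for lazy aggregation. ICML, 2022.
- M. Safaryan, R. Islamov, X. Qian, P. Richtárik. FedNL: making Newton-type methods applicable to federated learning. ICML, 2022.
- A. N. Sahu et al. Rethinking gradient sparsification as total error minimization. NeurIPS, 2021.
- K. Yi, Q. Zhang. Multidimensional online tracking. *ACM Transactions on Algorithms*, 2012.

# Appendix

## A Deferred Proofs from Section 4

### A.1 Auxiliary lemmas

We use the following standard facts (Bhatia, 1997). Here $s_1\ge s_2\ge\cdots$ denote singular values.

- **(F1)** If $g$ is nondecreasing and $U\preceq V$, then $\operatorname{tr}g(U)\le\operatorname{tr}g(V)$.
- **(F2)** If $g$ is convex, then $\operatorname{tr}g(U)\ge\sum_jg(v_j^\top Uv_j)$ for every orthonormal basis $(v_j)$.
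- **(F3)** If $\operatorname{rank}(U-V)\le r$, then $s_{j+r}(U)\le s_j(V)$. In general, $\sum_j|s_j(U)-s_j(V)|\le\|U-V\|_1$.

Let $\psi:\mathbb R\to[0,\infty)$ be convex and vanish on $(-\infty,0]$. In particular, $\psi$ is nondecreasing. For a cap $c\in(0,\infty]$, define

$$\psi_c(z)=\psi(\min\{z,c\}),\qquad \Psi_c(U)=\sum_j\psi_c(s_j(U))=\operatorname{tr}\psi_c(U)+\operatorname{tr}\psi_c(-U).$$

By (F3), the cap limits the effect of a low-rank jump of any size:

$$\Psi_c(U)\le\Psi_c(V)+\psi(c)\operatorname{rank}(U-V). \tag{8}$$

Consider one round of (2) or (3) in which $m$ eigenpairs are selected. Work in an eigenbasis of $X^{k+1}-H^k$ that lists the selected vectors first. Then

$$X^{k+1}-H^k=D\oplus B,\qquad X^{k+1}-H^{k+1}=0\oplus B,$$

where $D$ is diagonal of size $m$. Let $e\geq 0$ be any number with $\|B\|\le e\le\min_j|D_{jj}|$, and put $c=e+\delta$.

Let $N=X^{k+1}-G^{k+1}$, so that $\|N\|\le\delta$. Denote its blocks by $N_{DD},N_{DB},N_{BD},N_{BB}$. With $Z^k:=G^k-H^k$, we have

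$$W:=G^{k+1}-H^k=(D\oplus B)-N,\qquad Z^{k+1}=(0\oplus B)-N .$$

These two matrices share the lower right block $C:=B-N_{BB}$. Both $C$ and $Z^{k+1}$ have norm at most $c$, so the cap does not affect them.

**Lemma A.1.** $\ \Psi_c(W)\ge\Psi_c(C)+\sum_{j=1}^m\psi(e-|N_{jj}|)$.

*Proof.* Let $\mathcal P=\{j\le m:D_{jj}\ge0\}$. Form $D'$ from $D$ by lowering the entries indexed by $\mathcal P$ to $e$, and put $W'=(D'\oplus B)-N$. Then $W'\preceq W$ and $W'\preceq cI$. By (F1),

$$\operatorname{tr}\psi_c(W)\ge\operatorname{tr}\psi_c(W')=\operatorname{tr}\psi(W').$$

Apply (F2) to the first $m$ basis vectors together with an eigenbasis of $C$. This gives

$$\operatorname{tr}\psi(W')\ge\operatorname{tr}\psi(C)+\sum_{j\in \mathcal P}\psi(e-|N_{jj}|).$$

The same argument applies to $-W$ and the indices $j\le m$ outside $\mathcal P$. Adding the two inequalities proves the lemma. ∎

**Lemma A.2.** Suppose that $\psi$ vanishes on $(-\infty,\tau]$ with $\tau>\delta$, and that $\psi_c$ is $K$-Lipschitz. Then

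$$\Psi_c(Z^{k+1})\le\Psi_c(C)+\frac{2Km\delta^2}{\tau-\delta}.$$

*Proof.* Put $Q=N_{BD}N_{DB}/(\tau-\delta)\succeq0$. Each row of $N$ has norm at most $\delta$, so $\operatorname{tr}Q\le m\delta^2/(\tau-\delta)$. For either sign,

$$\big(\tau I\oplus(\pm C+Q)\big)\mp Z^{k+1}=\begin{pmatrix}\tau I\pm N_{DD}&\pm N_{DB}\\ \pm N_{BD}&Q\end{pmatrix}\succeq\begin{pmatrix}(\tau-\delta)I&\pm N_{DB}\\ \pm N_{BD}&Q\end{pmatrix}\succeq0,$$

because the last matrix has zero Schur complement. Since $\psi_c(\tau)=0$, (F1) gives $\operatorname{tr}\psi_c(\pm Z^{k+1})\le\operatorname{tr}\psi_c(\pm C+Q)$.

Adding $Q$ lowers no ordered eigenvalue and raises their sum by $\operatorname{tr}Q$. Hence $\operatorname{tr}\psi_c(\pm C+Q)\le\operatorname{tr}\psi_c(\pm C)+K\operatorname{tr}Q$. Sum over the two signs. ∎

### A.2 Proof of Theorem 4.1

Take $\psi(z)=\max\{\exp(\beta(z-\tau))-1,\,0\}$ and $\Phi^k=\Psi_\infty(Z^k)$. Since $\|Z^0\|\le\delta<\tau$, we have $\Phi^0=0$. We prove by induction that $\Phi^k\le d/\gamma$, and obtain (4) along the way.

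In round $k+1$, take $m=R$ and $e=\|X^{k+1}-H^{k+1}\|$. The cap $c=e+\delta$ thus changes from round to round. If $c\le\tau$, then $\Phi^{k+1}=0$ and (4) holds for this round.

Otherwise put $u=\exp(\beta(c-\tau))>1$. Then $\psi(c)\le u$, the function $\psi_c$ is $\beta u$-Lipschitz, and $\psi(e-\delta)\ge u\exp(-2\beta\delta)-1$. The matrix $W-Z^k=G^{k+1}-G^k$ has rank at most $r$, so (8) gives $\Psi_c(W)\le\Phi^k+ru$. Lemmas A.2 and A.1 now yield

$$\begin{aligned}\Phi^{k+1}=\Psi_c(Z^{k+1})&\le\Psi_c(W)-R\big(u\exp(-2\beta\delta)-1\big)+\frac{2\beta uR\delta^2}{\tau-\delta}\\&\le\Phi^k+R(1-\gamma u).\end{aligned} \tag{9}$$

If $\gamma u\ge1$, then $\Phi^{k+1}\le\Phi^k\le d/\gamma$. If $\gamma u<1$, then $\Phi^{k+1}\le d\psi(c)\le d/\gamma$. This closes the induction.

Finally, $\Phi^{k+1}\ge0$ and (9) imply $R\gamma u\le R+d/\gamma\le2d/\gamma$. Therefore $c\le\tau+\beta^{-1}\ln(2d/(R\gamma^2))$, which is (4). ∎

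### A.3 Proof of Theorem 4.2

By scaling, assume $\delta=1$. We prove an upper bound and two lower bounds.

**Step 1: the upper bound.** Let $q=\min\{R/r,\ell\}$, so that $q_0\le q\le\ell$ for large $\ell$. Fix $\eta\in(0,1)$ and choose

$$\beta=\tfrac12(1-\eta)\ln q,\qquad\tau=1+\frac{\eta\ell}{\ln q}.$$

Since $r/R\le1/q$, for all sufficiently large $\ell$ we have

$$\gamma\ge q^{\eta-1}\Big(1-q^{-\eta}-\frac{q^{1-\eta}\ln^2q}{\eta\ell}\Big)\ge q^{\eta-1}\Big(1-q_0^{-\eta}-\frac{\ln^2\ell}{\eta\ell^{\eta}}\Big)\ge\frac{1-q_0^{-\eta}}{2\ell}.$$

The right-hand side of (4) is therefore at most

$$1+\frac{\eta\ell}{\ln q}+\frac{2\ell+O(\ln\ell)}{(1-\eta)\ln q},$$

with a constant that depends only on $\eta$ and $q_0$. As $\eta$ is arbitrary, $\Gamma\le(2+o(1))\ell/\ln q$. For $r=0$, this also gives $\Lambda\le(2+o(1))\ell/\ln\ell$.

**Step 2: a diagonal lower bound for $1\le r\le R$.** All matrices in this step are diagonal, and $H^0=G^0=0$. Fix $s\in(0,1)$ and put $z_j=1+j(2-s)$. Each coordinate $i$ is labelled either *free*, in which case $|G_{ii}-H_{ii}|\le1$, or *of level $j$*, in which case $G_{ii}-H_{ii}=z_j$.

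Let $t_0=\lfloor d/R\rfloor-1$ and $t_{j+1}=\lfloor rt_j/R\rfloor$. First keep the target at zero while the reference raises $Rt_0$ coordinates to $1$, one per round. The estimate stays zero, and these coordinates get level $0$.

Phase $j=0,1,\dots$ has $t_j$ rounds and starts with at least $Rt_j$ coordinates of level $j$. In each round, the reference moves $r$ free coordinates to level $j+1$. We then mark $R$ coordinates of level $j$ and set

$$X_{ii}=\begin{cases}G_{ii}+1&\text{if $i$ is marked},\\ G_{ii}&\text{if $i$ is free},\\ G_{ii}-1&\text{otherwise.}\end{cases}$$

The entries of $X-H$ equal $z_j+1$ on marked coordinates and have modulus at most $z_j+1-s$ elsewhere. So (2) corrects exactly the marked coordinates. They now satisfy $G_{ii}-H_{ii}=-1$, and we relabel them as free.

At most $Rt_0\le d-R$ coordinates are non-free at the start of a round, so enough free coordinates always exist. The phase creates $rt_j\ge Rt_{j+1}$ coordinates of level $j+1$, as the next phase requires.

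If $t_j\ge1$, the error in phase $j$ is $z_{j+1}-1=(j+1)(2-s)$. For $r=R$ and $d\ge2R$, we have $t_j=t_0\ge1$ for all $j$, so $\Gamma=\infty$. For $r\le R/q_0$, we have $t_j\ge t_0(r/R)^j-q_0/(q_0-1)$. Thus $t_j\ge1$ whenever $j\le(\ell-O(1))/\ln(R/r)$. Letting $s\to0$ gives

$$\Gamma(d,R,r)\ge\frac{2\ell-O(1)}{\ln(R/r)}. \tag{10}$$

**Step 3: a noncommutative lower bound for $r=0$.** Now the reference is identically zero, and all targets have norm at most $1$. We start with $R=1$.

**Lemma A.3.** Let $0<s\le\frac14$ and $\theta=2-3s$. Suppose that $H$ has eigenvalues $a\ge1$ and $-b$, where $b\ge a$ and $\|H\|\le a+\theta$. For every $\iota\in[0,s^2/(12a)]$ there is a target $X$ with $\|X\|\le1$ such that:

- exactly one eigenvalue of $X-H$, counted with multiplicity, has the largest modulus;
- the Rank-1 update replaces $-b$ by $-(b+\iota)$, replaces $a$ by a number in $[-1,0]$, and keeps all other eigenvalues of $H$.

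*Proof.* For $t\in[0,s]$, let $p=p(t)$ be the smaller root of $p(a+b-p)=t^2$. Since $a+b\ge2$, we have $t^2/(a+b)\le p\le t^2$.

Consider the plane spanned by eigenvectors of $H$ for $a$ and $-b$. The first matrix below has trace $a-b$ and determinant $-ab$, so it represents $H$ on this plane in a suitable orthonormal basis. Define $X$ on the plane by the second matrix:

$$H=\begin{pmatrix}a-p&t\\t&p-b\end{pmatrix},\qquad X=\begin{pmatrix}t-1&t\\t&t-1\end{pmatrix}.$$

On the orthogonal complement, let $X$ be $H$ with its eigenvalues clipped to $[-1,1]$. The displayed block of $X$ has eigenvalues $-1$ and $2t-1$, so $\|X\|\le1$.

On the plane, $H-X$ is diagonal. Its first entry is $a+1-t-p>a+1-2s$. Its second entry has modulus $b-1+t-p\le a+1-2s$. On the complement, $H-X$ has norm at most $a+1-3s$. The update therefore changes only the first diagonal entry, and the new block of the estimate is

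$$\begin{pmatrix}t-1&t\\t&p-b\end{pmatrix}.$$

Its smaller eigenvalue is $-y(t)$, where $y(t)$ is the larger root of

$$\chi_t(y)=(y+t-1)(y+p-b)-t^2 .$$

The function $y(t)$ is continuous, and $y(0)=b$.

Now take $t=s$ and $\iota_0=s^2/(12a)$. We have $\iota_0+s\le\frac12$, $b\le3a$ and $s^2/(4a)\le p\le\frac12$. Hence

$$\begin{aligned}\chi_s(b+\iota_0)&\le(b-\tfrac12)(\iota_0+p)-p(a+b-p)\\&=(b-\tfrac12)\iota_0-p(a+\tfrac12-p)\ \le\ 3a\iota_0-pa\ \le\ 0 .\end{aligned}$$

So $y(s)\ge b+\iota_0$, and some $t\in[0,s]$ has $y(t)=b+\iota$. For this $t$, the trace shows that the other eigenvalue of the block is $t-1+p+\iota\in[-1,0]$. ∎

Negating $H$ and $X$ gives the same lemma with the signs exchanged. Fix $s$ and an integer $J\geq 1$, and define

$$a_j=1+j\theta,\qquad\kappa=\lceil48J/s^2\rceil,\qquad w_j=(\kappa+1)^{J-j}\qquad(0\le j\le J).$$

We work in dimension $d_J=2w_0$. We claim that for each $j\le J$ we can reach an estimate of norm $a_j$ in which both $a_j$ and $-a_j$ have multiplicity at least $w_j$.

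For $j=0$, start from $H^0=0$. In each round, let the target be the current estimate with one more diagonal entry set to $\pm1$. This leads to $I_{w_0}\oplus(-I_{w_0})$.

To pass from $j$ to $j+1$, reserve $w_{j+1}$ copies of each of $\pm a_j$. At least $\kappa w_{j+1}$ copies of each sign remain. Apply Lemma A.3 to each reserved eigenvalue $\kappa$ times, with

$$a=a_j,\qquad\iota=\frac\theta\kappa\le\frac{s^2}{24J}\le\frac{s^2}{12a_j}.$$

Each application uses up one unreserved eigenvalue of the opposite sign. The norm never exceeds $a_j+\theta$, and each reserved eigenvalue ends with modulus $a_{j+1}$. This proves the claim.

The final estimate has eigenvalues $\pm(1+J\theta)$, so its error is at least $J\theta$.

For general $R$ with $Rd_J\le d$, replace each target $X$ by $X\otimes I_R$, padded with zeros. The dominant eigenvalue was unique in every round, so (2) reproduces $R$ copies of the run above.

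For fixed $s$, we have $\ln d_J=(1+o(1))J\ln J$. The largest admissible $J$ is therefore $(1+o(1))\ell/\ln\ell$. Since $s$ is arbitrary, and a constant reference is admissible for every $r$,

$$\Gamma(d,R,r)\ge(2-o(1))\,\ell/\ln\ell. \tag{11}$$

The larger of (10) and (11) matches Step 1. ∎

### A.4 Proof of Corollary 4.3

Delete the skipped rounds. What remains is a run of (2) on targets within $\delta$ of $G$. Theorem 4.1 with $G^k\equiv G$ gives $\|H^k-G\|\le\Lambda\delta$ after scaling. The initial estimate is covered because $\Lambda\ge1$.

For the converse, replace each target $X$ in Step 3 by $G+\delta X$. Together with Step 1, this also determines the asymptotics of $\Lambda$. ∎

### A.5 Proof of Lemma 4.4

Let $\Pi_k$ be the symmetric permutation matrix with ones where $i+j\equiv k\pmod d$. The matrices $\Pi_1,\dots,\Pi_d$ have disjoint supports. For $k=1,\dots,d$, take $X^k=\frac1dH^{k-1}+\frac12\Pi_k$.

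Suppose that $H^{k-1}=\frac12\sum_{j<k}\Pi_j$. Then $\|X^k\|\le1$. The matrix $X^k-H^{k-1}$ equals $\frac12$ on the support of $\Pi_k$, and its other entries have modulus at most $\frac12(1-\frac1d)$. Hence $H^k=H^{k-1}+\frac12\Pi_k$. By induction, all entries of $H^d$ equal $\frac12$, so $\|H^d\|=d/2$. ∎

## B Deferred Proofs from Section 5

### B.1 Proof of Theorem 5.1

By shifting and scaling, assume $H^0=0$ and $\delta=1$. We construct subspaces $\mathbb R^d=S_0\supseteq S_1\supseteq\cdots$, with orthogonal projections $P_j$, such that the estimate vanishes on $S_j$ when phase $j$ begins.

Phase $j$ lasts $t_j=\lfloor\dim S_j/(R+r)\rfloor$ rounds and uses the constant target

$$X=2(P_1+\dots+P_j)+P_j .$$

During the phase, the estimate changes by rank at most $Rt_j$. So it still vanishes on a subspace of $S_j$ of dimension at least $\dim S_j-Rt_j\ge rt_j$. Choose $S_{j+1}$ inside this subspace with dimension $rt_j$. On $S_{j+1}$ the target acts as multiplication by $2j+1$. If $t_j\ge1$, the error at the end of the phase is therefore at least $2j+1$.

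The reference is defined in hindsight. It enters phase $j$ at $2(P_1+\dots+P_j)$ and adds $2P_{j+1}$ in $t_j$ orthogonal pieces of rank $r$. Its difference from the target is always $\pm(P_j-2P)$, where $P$ projects onto a subspace of $S_j$. This has norm at most $1$.

Put $\kappa=1+R/r\ge2$. Then $t_0\ge d/(2R)-1$ and $t_{j+1}=\lfloor t_j/\kappa\rfloor$, so $t_j\ge\kappa^{-j}d/(2R)-2$. Thus $t_j\ge1$ for $j=\lfloor\ln(d/(6R))/\ln\kappa\rfloor$, which gives the bound.

Each target depends only on earlier estimates. The argument therefore applies to every outcome of a randomized mechanism. ∎

### B.2 Proof of Theorem 5.2

Use Section A.1 with $\psi(z)=\max\{z,0\}^2$, $e=\tau$ and $c=\tau+\delta$. Put $\Phi^k=\Psi_c(Z^k)$, so that $\Phi^0=0$. The function $\psi_c$ is $2c$-Lipschitz. By (8) and (F3),

$$\Psi_c(W)\le\Phi^k+c^2r_{k+1}+2c\,\nu_{k+1}.$$

Let $m=m_{k+1}$ and $y_j=|N_{jj}|\le\delta$. Lemma A.1 gives

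$$\Psi_c(W)\ge\|C\|_{\rm F}^2+\sum_{j\le m}(\tau-y_j)^2 .$$

The first $m$ rows of $N$ satisfy $\|N_{DD}\|_{\rm F}^2+\|N_{DB}\|_{\rm F}^2\le m\delta^2$, and $\|N_{DD}\|_{\rm F}^2\ge\sum_{j\le m}y_j^2$. Hence

$$\Phi^{k+1}=\|C\|_{\rm F}^2+\|N_{DD}\|_{\rm F}^2+2\|N_{DB}\|_{\rm F}^2\le\|C\|_{\rm F}^2+\sum_{j\le m}(2\delta^2-y_j^2).$$

The function $y\mapsto(\tau-y)^2+y^2-2\delta^2$ decreases on $[0,\tau/2]\supseteq[0,\delta]$, and it equals $\tau(\tau-2\delta)$ at $y=\delta$. Combining the three displays gives

$$\Phi^{k+1}\le\Phi^k+c^2r_{k+1}+2c\,\nu_{k+1}-\tau(\tau-2\delta)\,m_{k+1}. \tag{12}$$

Summing over $k$ proves (7), and (6) is the case $\nu_k=0$.

If $\tau<2\delta$, take $d=1$, $H^0=0$ and $X^k=4\delta+(-1)^k\delta$. Then $\mathrm{OPT}_\delta(T)=1$, while SLAG transmits in every round. ∎

### B.3 Proof of Theorem 5.3

The error bounds hold by construction, so we only count ranks.

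**(i)** Use the potential of Section B.2 with $c=4\delta$. By (12), each unit of rank used by the reference adds at most $16\delta^2$. Each eigenpair sent in the first stage removes at least $3\delta^2\ge\varepsilon^2\delta^2$.

Throughout the second stage, $G^{k+1}$ minus the estimate has the form $E-N$, where $E$ is diagonal and $\|E\|\le3\delta$. The potential thus equals $\|E-N\|_{\rm F}^2$. Changing an entry $E_{jj}=\lambda>(1+\varepsilon)\delta$ to $\delta$ lowers it by

$$(\lambda-N_{jj})^2-(\delta-N_{jj})^2=(\lambda-\delta)(\lambda+\delta-2N_{jj})\ge\varepsilon^2\delta^2 .$$

Negative entries are treated in the same way. Summing over rounds proves (i).

**(ii)** Define

$$\Phi(G,H)=\sum_j\min\{|\ln\lambda_j(H^{-1/2}GH^{-1/2})|,\ \tau\}.$$

This is invariant under a common congruence of $G$ and $H$, and $\Phi(G^0,H^0)=0$.

*Updates of the reference.* Split an update of rank $r$ into $r$ semidefinite updates of rank one. Apply the positive ones first, so that all intermediate matrices are positive definite. Under each of them, the eigenvalues of $H^{-1/2}GH^{-1/2}$ move in one direction and interlace.

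The function $\min\{|\ln\lambda|,\tau\}$ is the sum of a nondecreasing and a nonincreasing function of $\lambda$, each with values in $[0,\tau]$. One of the two corresponding sums does not grow. By interlacing, the other grows by at most $\tau$. So the whole update raises $\Phi$ by at most $r\tau$.

*Updates of the estimate.* After a congruence, we may assume that $X^{k+1}=I$, $H^k=D\oplus B$ and $H^{k+1}=I_m\oplus B$, where $D$ is diagonal and $|\ln D_{jj}|>\tau$. Write $G=G^{k+1}$ and $\bar G=I_m\oplus G_{BB}$. By the block structure,

$$\Phi(\bar G,H^k)-\Phi(\bar G,H^{k+1})=m\tau .$$

Both $G$ and $\bar G$ lie between $\exp(-\delta)I$ and $\exp(\delta)I$. Their difference has a zero lower right block, so its rank is at most $2m$. Consequently $\sum_j|\ln\lambda_j(\bar G^{-1}G)|\le4m\delta$.

The Gel'fand–Naimark theorem (Bhatia, 1997, Section III.4) states that, for invertible $U$ and $V$, the vector $(\ln s_j(UV)-\ln s_j(V))_j$ is majorized by $(\ln s_j(U))_j$. Apply it with $U=G^{1/2}\bar G^{-1/2}$ and $V=\bar G^{1/2}H^{-1/2}$. Majorization implies the corresponding inequality between $\ell_1$ norms, so

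$$|\Phi(G,H)-\Phi(\bar G,H)|\le4m\delta\qquad\text{for every }H\succ0 .$$

Therefore $\Phi(G,H^{k+1})\le\Phi(G,H^k)-m(\tau-8\delta)$. Summing over rounds proves (ii). ∎

## C Deferred Proofs from Section 6

### C.1 Proof of Theorem 6.2

Put $\delta=\mu/(4\Lambda+1)$, and assume that the claim holds up to round $k$. Then $\|X_i^j-\nabla^2f_i(x^*)\|\le\delta$ for all $i$ and all $j\le k$. Corollary 4.3 and averaging give $\|H^k-\nabla^2f(x^*)\|\le\Lambda\delta$.

In particular $H^k\succeq(\mu-\Lambda\delta)I$, so $\|[H^k]_\mu-H^k\|\le\Lambda\delta$. With $v=x^k-x^*$,

$$\begin{aligned}\|x^{k+1}-x^*\|&\le\frac1\mu\Big(\big\|([H^k]_\mu-\nabla^2f(x^*))v\big\|+\big\|\nabla^2f(x^*)v-\nabla f(x^k)\big\|\Big)\\&\le\frac1\mu\Big(2\Lambda\delta+\frac{L_*}2\|v\|\Big)\|v\|\le\frac{(4\Lambda+1)\delta}{2\mu}\|v\|=\frac12\|v\| .\qquad∎\end{aligned}$$

### C.2 Proof of Theorem 6.3

*Number of rounds.* SLAG ensures $\|H^k-\nabla^2f(x^k)\|\le\tau+\sigma\le M\rho$. By the optimality conditions of the trust-region problem (Conn et al., 2000), there is $\lambda\ge0$ with

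$$(H^k+\lambda I)h^k=-\nabla f(x^k),\qquad H^k+\lambda I\succeq0,\qquad\lambda(\rho-\|h^k\|)=0 .$$

The model value at $h^k$ is then at most $-\frac12\lambda\rho^2$. Taylor's theorem gives

$$f(x^{k+1})\le f(x^k)-\tfrac12\lambda\rho^2+\tfrac23M\rho^3,\qquad\|\nabla f(x^{k+1})\|\le\lambda\rho+\tfrac32M\rho^2 .$$

If $\|\nabla f(x^{k+1})\|>\epsilon=6M\rho^2$, then $\lambda>\frac92M\rho$. In that case $f$ decreases by more than $\frac32M\rho^3=\epsilon\rho/4$. This can happen at most $4\Delta/(\epsilon\rho)\le10\sqrt M\Delta\epsilon^{-3/2}$ times in a row, which proves the bound on $T$.

*Total rank.* For device $i$, take

$$G^k=\nabla^2f_i(x^k)+X_i^0-\nabla^2f_i(x^0).$$

Then $G^0=H_i^0$ and $\|G^k-X_i^k\|\le2\sigma\le\delta:=M\rho/4$. Each update of this reference has trace norm at most $L_1\rho$. Since $\tau=3\delta$, inequality (7) with $r_k=0$ bounds the total rank by

$$\frac{8\delta\,TL_1\rho}{3\delta^2}=\frac{32}{3}\cdot\frac{TL_1}{M}\le\frac{11\,TL_1}{M}.\qquad∎$$
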